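# Preselected Basis Functions and the Worst-Case Fluid Gap in Revenue Management

Claude

*Autonomous unpublished manuscript*

We ask how much a richer value function approximation can tighten the standard deterministic linear program (LP) for network revenue management. We allow arbitrary functions of up to $D$ legs, together with $K$ unrestricted basis functions chosen before the demand rates are known. We construct hub-and-spoke instances with $m$ legs, large capacities and stationary, nearly Poisson demand on which the approximate linear program removes a vanishing fraction of the standard LP's error. For suitable capacities of two sizes, both polynomial in $m$, this holds whenever $D\le m/300$ and $K\le e^{m/200}$. On these networks, with the highest fare scaled to one, every such approximation has worst-case error $(1-o(1))\sum_i\sqrt{c_i/2\pi}$, where $c_i$ is the capacity of leg $i$. This matches the standard LP, including the constant. The results use no complexity assumption.

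*Subject classifications:* revenue management: network, upper bounds; dynamic programming: approximate, basis functions.

## 1. Introduction

Adelman (2007) showed that the standard bid-price LP can be derived from the dynamic program. One substitutes an affine approximation into the Bellman inequalities and aggregates the dual constraints. Any other basis can be substituted in the same way, and he proposed the search for stronger functional forms as the next step.

There is room for improvement. With $c$ seats per leg, the standard LP can overstate the optimal revenue by order $\sqrt c$ fares per leg. The affine approximation tightens it by a factor of at most $1+1/c$ (Kunnumkal and Talluri 2016b), which is about one fare per leg. A basis with one function per state removes the error entirely. The question is whether a basis of manageable size can be relied on to remove a substantial part of it.

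We show that the answer is no for bases selected without knowledge of the demand rates. It is also no for approximations built from small subnetworks, however these are selected. Our instances are hub-and-spoke networks with $m$ legs, fares at most one, and stationary demand spread over many short periods. A single theorem gives three conclusions.

1. **A fixed network.** Let $m\ge 8D$ and give every leg $c$ seats. There is an explicit demand for which the best sum of functions of $D$ legs improves on the standard LP by $O(\log^5c)$ as $c\to\infty$, whereas the error is of order $\sqrt c$. This covers all polynomials of degree $D$.

2. **Bases of polynomial size.** Let the common capacity $c$ lie between $\log^{11}m$ and a polynomial in $m$. For large $m$, every demand-independent basis of polynomial size has worst-case error of order $m\sqrt c$, as the standard LP does.

3. **Bases of exponential size.** For suitable capacities of two sizes, a demand-independent basis of $e^{m/200}$ functions cannot improve even the leading constant of the worst-case error. On the same networks, $e^{O(m\log m)}$ functions give an exact bound.

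The reason lies in the basis-weighted flow-balance constraints of Adelman's primal program. They allow the distribution of the state to be replaced by any other distribution that gives the basis functions the same expectations. We first use classes with zero reduced profit to spread the state widely at almost no cost. The accumulated demand noise then shows only in certain signed sums of remaining capacities. We match a few moments of these sums by rare, inexpensive excursions. After that, the basis cannot distinguish the noisy distribution from one with the noise removed. Repeating this logarithmically many times recovers almost the entire fluid revenue.

Earlier work has developed particular bases. Separable approximations were studied by Farias and Van Roy (2007) and Vossen and Zhang (2015). Kunnumkal and Talluri (2016a) proved the separable piecewise-linear bound equal to the Lagrangian bound of Topaloglu (2009). Laumer and Barz (2023) use subnetworks, and Adelman et al. (2025) optimize the parameters of ridge functions. Talluri (2009) compares several bounds. The closest result we know is that of Kunnumkal and Talluri (2016b), who limit the improvement available from the affine and separable bases on every instance. Our result concerns the worst case and applies to arbitrary functions.

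Lower bounds for extended formulations (Braun et al. 2012) count inequalities, so they do not apply to a program with a constraint for every state. Those for reinforcement learning with linear features (Du et al. 2019) concern sample complexity. We borrow two ideas from other fields. The use of nearly orthogonal ridge functions against a fixed basis goes back at least to Barron (1993). Hiding a direction in Gaussian space by matching moments is due to Diakonikolas et al. (2017).

Section 2 sets out the model. Section 3 defines the approximations and proves two lemmas about what they can detect. Section 4 constructs the instances and proves the main theorem, and §5 derives the three conclusions above.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change from line to line. Logarithms are natural unless a base is shown.

### 2.1. Markov Decision Process

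We use the model of Adelman (2007). Leg $i$ has $c_i$ seats, and the state space is $\mathscr R=\prod_{i=1}^m\{0,\dots,c_i\}$. In each period $t=1,\dots,\tau$ there is at most one request, which is of class $j$ with probability $p_{t,j}$, independently across periods. Accepting it earns $f_j\in(0,1]$ and consumes $A^j\in\{0,1\}^m$. Let $v^*$ be the optimal expected revenue from the initial state $\vec c$.

The Bellman inequalities are $v_{\tau+1}\equiv0$ and

$$v_t(r)\ge v_{t+1}(r)+\sum_jp_{t,j}\big[f_ju_j+v_{t+1}(r-A^ju_j)-v_{t+1}(r)\big].\tag{1}$$

They are imposed for all $t$, all $r\in\mathscr R$ (only $r=\vec c$ when $t=1$), and all binary $u$ with $A^ju_j\le r$ for every $j$. Any solution is nonnegative. Iterating (1) shows that, for $t<t'$ and any randomized, history-dependent policy started from $r$ in period $t$,

$$v_t(r)\ge\mathsf E\big[\text{revenue in periods }t,\dots,t'-1\big]+\mathsf E\,v_{t'}(R_{t'}),\tag{2}$$

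where $R_{t'}$ is the state reached. In particular, $v_1(\vec c)\ge v^*$.

### 2.2. Standard LP and Hindsight Bound

The standard LP is

$$z_{\rm LP}=\max\Big\{\sum_jf_jY_j:\ \sum_jA^jY_j\le\vec c,\ \ 0\le Y_j\le\sum_tp_{t,j}\Big\}.$$

Replacing expected by realized demand, and then taking the expected optimal value, gives the hindsight bound $z_{\rm H}$. It can be estimated by simulation (Talluri and van Ryzin 1999), and $v^*\le z_{\rm H}\le z_{\rm LP}$.

The next estimate is the classical square-root bound (see Gallego and van Ryzin 1997). We include a proof because we need the constant.

**Proposition 1.** *For every instance, $z_{\rm LP}-v^*\le\Gamma:=\sum_i\sqrt{c_i/2\pi}$.*

**Proof.** Take an optimal $Y$. Admit each class $j$ request independently with probability $Y_j/\sum_tp_{t,j}$, and serve admitted requests whenever capacity permits. If $M_i$ admitted requests use leg $i$, at most $\sum_i(M_i-c_i)^+$ go unserved.

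Each $M_i$ is a sum of independent Bernoulli variables with total mean at most $c_i$. It is therefore dominated in the increasing convex order by a Poisson variable with mean $c_i$. By Stirling's inequality,

$$\mathsf E(M_i-c_i)^+\le c_i\,e^{-c_i}c_i^{c_i}/c_i!\le\sqrt{c_i/2\pi}.\qquad\square$$

## 3. General Functional Approximations

Let $D\ge1$ and $K\ge0$ be integers. A *$(D,K)$-architecture* $\Phi$ specifies functions $\phi_{t,1},\dots,\phi_{t,K}:\mathscr R\to\mathbb R$ for each period. They may depend on the network, capacities, fares and horizon, but not on the arrival probabilities. The approximation is

$$v_t(r)=\sum_{B:\,|B|\le D}\theta_{t,B}(r_B)+\sum_{\nu=1}^KV_{t,\nu}\,\phi_{t,\nu}(r),\tag{3}$$

where $B$ ranges over sets of legs. Let $z_\Phi$ be the minimum of $v_1(\vec c)$ subject to (1) and (3). The weights $V_{t,\nu}$ and the entire functions $\theta_{t,B}$ are optimized with full knowledge of the instance.

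Because (3) includes the affine functions, Theorem 1 of Adelman (2007) gives

$$v^*\le z_\Phi\le z_{\rm LP}.$$

Separable approximations have $(D,K)=(1,0)$. Subnetworks of $D$ legs and polynomials of degree $D$ are contained in the case $(D,0)$. Selecting functions adaptively from a fixed dictionary is also covered, with $K$ the dimension of the dictionary's span.

The first lemma shows that two nearby point masses can be given equal moments by adding very little mass.

**Lemma 1.** *Let $d\ge1$ and $1-\frac1{4(d+1)^2}\le\rho_0\le\rho_1<1$. There are finitely supported probability measures $P$ on $[0,\rho_0]$ and $Q$ on $[0,\rho_1]$ whose first $d$ moments agree and for which*

$$P(\{\rho_0\}),\ Q(\{\rho_1\})\ \ge\ 1-4d^3(1-\rho_0).$$

**Proof.** For $l=0,\dots,d$, put $\vartheta_l=(2l+1)\pi/(2d+2)$ and $\zeta_l=(1+\cos\vartheta_l)/2$. Since $1-\zeta_l\ge\sin^2(\pi/(4d+4))\ge1/(2d+2)^2$, these nodes lie in $[0,\rho_0]$. Their Lagrange polynomials are

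$$L_l(\rho)=\frac1{d+1}\Big(1+2\sum_{\nu=1}^d\cos(\nu\vartheta_l)\,\mathsf T_\nu(2\rho-1)\Big),$$

where $\mathsf T_\nu$ is the Chebyshev polynomial. As $|\mathsf T_\nu'|\le\nu^2$ on $[-1,1]$, we have $\sum_l|L_l'|\le4d^3$ on $[0,1]$.

Put $\lambda_l=L_l(\rho_0)-L_l(\rho_1)$, so that $\sum_l|\lambda_l|\le4d^3(1-\rho_0)$. Every polynomial $g$ of degree at most $d$ satisfies

$$g(\rho_0)+\sum_l\lambda_l^-g(\zeta_l)=g(\rho_1)+\sum_l\lambda_l^+g(\zeta_l).$$

The two sides define positive measures, and $g=1$ shows that their masses are equal. Normalize them. □

The second lemma shows that an architecture can hardly distinguish $P$ from $Q$ when they govern a correlation in an unknown direction. Fix finite sets $\mathscr P\subseteq E$ and an integer $k$ with $2D\le k\le|\mathscr P|$. Let $G_0$ and $G=(G_e)_{e\in E}$ be independent standard normal variables, and write $G_w=|w|^{-1/2}\sum_{e\in w}G_e$ for $w\subseteq E$.

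We work in the $L^2$ space of $(G_0,G)$. Let $\mathscr L$ be the closed span of the functions that depend on at most $D$ coordinates in $\mathscr P$, with no restriction on the other coordinates. Let $\mathscr V$ be any subspace of dimension at most $K$.

**Lemma 2.** *Let $P,Q$ be probability measures on $[0,\rho_1]$, where $\rho_1<1$, whose first $d$ moments agree. For a $k$-subset $w$ of $\mathscr P$, define*

$$\epsilon(w)=\sup_{U\in\mathscr L+\mathscr V,\ \|U\|\le1}\Big|\int\mathsf E\,U\big(\rho G_w+\sqrt{1-\rho^2}\,G_0,\ G\big)\,(P-Q)(d\rho)\Big|.$$

*For uniformly random $w$,*

$$\mathsf E_w\,\epsilon(w)^2\le2^{k-d}+K\Big(2^{-d}+\frac{(4k/|\mathscr P|)^{k/2}}{1-\rho_1}\Big).$$

*If $K=0$, then $\epsilon(w)^2\le2^{k-d}$ for every $w$.*

**Proof.** Let $H_\nu$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of a standard normal pair with correlation $\rho$, relative to an independent pair, is $\sum_\nu\rho^\nu H_\nu(x)H_\nu(x')$. The integral therefore equals $\langle U,F_w\rangle$, where

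$$F_w=\sum_{\nu>d}\mu_\nu H_\nu(G_0)H_\nu(G_w),\qquad\mu_\nu=\int\rho^\nu\,(P-Q)(d\rho),\qquad|\mu_\nu|\le\rho_1^\nu.$$

Write $\mathscr L+\mathscr V$ as an orthogonal sum $\mathscr L\oplus\mathscr V'$ with $\dim\mathscr V'\le K$. Then $\epsilon(w)^2$ is the sum of the squared norms of the projections of $F_w$ on these two spaces.

For $\mathscr L$, use the orthogonal (Hoeffding) decomposition in the coordinates of $\mathscr P$. The projection keeps the components indexed by subsets of $w$ of size at most $D$. Each such subset lies in some $D$-subset $B$ of $w$. Conditioning $H_\nu(G_w)$ on $(G_e)_{e\in B}$ gives $(D/k)^{\nu/2}H_\nu(G_B)$. The squared norm of the projection is therefore at most

$$\binom kD\sum_{\nu>d}(D/k)^\nu\le2^{k-d}.$$

For $\mathscr V'$, observe that

$$\langle F_w,F_{w'}\rangle=\sum_{\nu>d}\mu_\nu^2\,\big(|w\cap w'|/k\big)^\nu\ge0.$$

This is always at most $1/(1-\rho_1)$, and it is at most $2^{-d}$ if $|w\cap w'|\le k/2$. For fixed $w$, a union bound over its subsets shows that the fraction of $w'$ with a larger intersection is at most $2^k(k/|\mathscr P|)^{k/2}$.

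The largest eigenvalue of the Gram matrix is at most its largest row sum. Hence every unit vector $U$ satisfies

$$\mathsf E_w\langle U,F_w\rangle^2\le2^{-d}+(4k/|\mathscr P|)^{k/2}/(1-\rho_1).$$

Sum this over an orthonormal basis of $\mathscr V'$. □

## 4. Hub-and-Spoke Networks

### 4.1. Formulation

Let $m$ be even. There are $m/2$ spokes, each with one inbound and one outbound leg. Fix integers $2\le k\le m/4$ and $c\ge b\ge1$, and a number $0<\delta\le1/4$. Put

$$q=\lfloor m/(4k)\rfloor,\qquad\gamma=c/b,\qquad y=b/(2k).$$

The inbound legs of the first $q$ spokes are called *trunks* and have capacity $c$. The other legs form the set $E$ and have capacity $b$. From now on $i$ denotes a trunk, $e$ a leg in $E$, and $l$ any leg.

Each leg has a high, a middle and a low local fare, equal to $1$, $1/2$ and $\delta$. Each connecting itinerary between distinct spokes has fare $1$. The horizon $\tau$ is any power of two with $\tau\ge(6mc)^4$, which makes arrivals nearly Poisson. All these data are known when the architecture is chosen.

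The demand is indexed by a *pattern* $w=(w_1,\dots,w_q)$. This is a list of disjoint $k$-sets of outbound legs, none leading to one of the first $q$ spokes. Each $e\in E$ has one *flexible class*. If $e\in w_i$, it is the connection from trunk $i$ to $e$. Otherwise it is the middle fare on $e$. A flexible class thus pays exactly $1/2$ per leg.

Demand is stationary, with the following expected totals over the horizon.

| Class | Expected requests |
|---|---|
| High fare on trunk $i$ | $h_i=c-ky$ |
| High fare on $e\in E$ | $h_e=b-y$ |
| Each flexible class | $2y$ |
| Low fare on leg $l$ | $4c_l$ |
| Every other class | $0$ |

These sum to at most $6mc$, and $c_l/2\le h_l\le c_l$. Flexible sales leave unchanged the *imbalances*

$$S_i(x)=x_i-\sum_{e\in w_i}x_e,\qquad i=1,\dots,q.$$

We write $\|S(x)\|_1=\sum_i|S_i(x)|$.

### 4.2. Error of the Standard LP

For a fraction $s$ of the horizon remaining, define

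$$\psi_s(r)=\tfrac12\sum_lr_l+\tfrac s2\sum_lh_l.$$

Selling all high-fare demand and $y$ units of each flexible class fills every leg. Bid prices of $1/2$ certify that this is optimal for the standard LP. Hence $z_{\rm LP}=\psi_1(\vec c)\le mc$.

Suppose sales take the state from $r$ to $r'$ while the remaining fraction falls from $s$ to $s'$. On every sample path,

$$\begin{aligned}\text{revenue}+\psi_{s'}(r')-\psi_s(r)={}&\tfrac12\Big(\#\text{high requests}-(s-s')\sum_lh_l\Big)\\&-\tfrac12\,\#\text{high rejected}-(\tfrac12-\delta)\,\#\text{low accepted}.\end{aligned}\tag{4}$$

The first term on the right has mean zero.

**Proposition 2.** *For every pattern,*

$$z_{\rm LP}-v^*\ \ge\ z_{\rm LP}-z_{\rm H}\ \ge\ (1-2\delta)\,q\sqrt{\frac{c+(k-1)b}{2\pi}}-2q.$$

**Proof.** Let $M_l$ count the high-fare requests on leg $l$. Consider any hindsight allocation, possibly fractional. Let $o_l$ be its low-fare sales on $l$, plus its unsold seats on $l$, minus its high-fare rejections on $l$. Then $c_l-M_l-o_l$ is the flexible consumption of $l$.

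Both the flexible consumption and $\vec c-h$ have zero imbalance, so $S_i(o)=-S_i(M-h)$. The sets $w_i\cup\{i\}$ are disjoint. Applying (4) to the whole horizon therefore gives

$$z_{\rm LP}-z_{\rm H}\ge(\tfrac12-\delta)\sum_l\mathsf E|o_l|\ge(\tfrac12-\delta)\sum_i\mathsf E|S_i(M-h)|.$$

The variable $S_i(M-h)$ is a sum of $\tau$ independent, identically distributed centered variables bounded by $2$. Its variance is at least $\sigma^2-1$, where $\sigma^2=h_i+kh_e=c+(k-1)b$.

The mean central limit theorem (Goldstein 2010) states that a sum of independent copies of a centered variable $W$ is within Wasserstein distance $\mathsf E|W|^3/\mathsf EW^2$ of the centered normal law with the same variance. Here this ratio is at most $2$. Thus $\mathsf E|S_i(M-h)|\ge\sigma\sqrt{2/\pi}-3$. □

### 4.3. Steering the State

Fix a $(D,K)$-architecture and put

$$\Lambda=k+\log\big((K+1)mc\big),\qquad T_*=C_0\gamma\Lambda^4.$$

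We use two sufficiently large absolute constants: $C_1$, which appears below, and then $C_0$, chosen large relative to $C_1$. In this subsection we assume $y\ge2T_*$.

Let $s_n=2^{-n}$, $t_n=\tau(1-s_n)+1$ and $T_n=s_ny$. Let $N$ be the largest integer with $T_N\ge T_*$. Then $1\le N\le\log_2c$ and $T_N<2T_*$. *Epoch* $n$ consists of periods $t_{n-1},\dots,t_n-1$, a fraction $s_n$ of the horizon.

Choose a power $\omega$ of $1/2$ with $C_1\Lambda\le\omega b<2C_1\Lambda$. Since $s_nb=2kT_n$, we have $\omega\le s_N/8$. The last $\omega\tau$ periods of each epoch form its *closing window*, and the others its *main window*.

For a given pattern, let $v$ attain $z_\Phi$. For $x\in\mathbb R^m$, let $[x]\in\mathscr R$ be obtained by rounding each coordinate down and clipping it to $[0,c_l]$. Define

$$U_n(x)=(v_{t_n}-\psi_{s_n})\big([s_n\vec c+x]\big)\quad(1\le n\le N),\qquad U_0(0)=z_\Phi-z_{\rm LP}.$$

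These functions are bounded, however large the weights in (3) may be. The first half of the horizon brings $2c_l$ low-fare requests for leg $l$ in expectation. By accepting only these, a policy can be in any prescribed state $r$ in period $t_n$ with probability at least $1-me^{-b/4}\ge1/2$. Then (2) and $v\ge0$ give $v_{t_n}(r)\le2z_\Phi\le2mc$. Hence

$$|U_n|\le2mc.\tag{5}$$

Call $x$ *admissible for epoch $n$* if $|x_e|\le T_n/8$ for all $e$ and $|x_i|\le kT_n/8$ for all $i$. Let $\xi^n$ have independent centered normal coordinates with variances $(s_n-\omega)h_l$.

**Lemma 3.** *Let $x,x'$ be admissible for epoch $n$, where $1\le n\le N$ and $x=0$ if $n=1$. Then*

$$U_{n-1}(x)\ge\mathsf E\,U_n(x'+\xi^n)-\|S(x)\|_1-\|S(x')\|_1-Cm\gamma\Lambda.$$

**Proof.** Write $s,T,\xi$ for $s_n,T_n,\xi^n$, and put $g=x-x'$. Then $|g_e|\le T/4$ and $|S_i(g)|\le kT/2$. Call an event *negligible* if its probability is at most $C(mc)^{-2}$. A union of $O(m)$ events of probability $O(e^{-3\Lambda})$ is negligible.

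We construct a policy that moves from $[2s\vec c+x]$ exactly to $[s\vec c+x'+\xi]$, outside a negligible event. In the main window it acts as follows, whenever capacity permits.

- It accepts the first $\lfloor T+g_e\rfloor$ requests of the flexible class of $e$.
- If $\lfloor S_i(g)\rfloor\ge0$, it accepts that many low-fare requests on trunk $i$. Otherwise it rejects the first $-\lfloor S_i(g)\rfloor$ high-fare requests on that trunk.
- It accepts all other high-fare requests and nothing else.

Each quota is at most $3/4$ of the corresponding expected number of requests, and each such expectation is at least $T$. By Chernoff's bound, failure to receive enough requests is negligible.

Let $M_l$ count the high-fare requests on $l$ in the main window. Coupling period by period, $(M_l)$ equals a vector of independent Poisson variables with the same means, except with probability at most $\tau(6mc/\tau)^2\le(6mc)^{-2}$.

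We next use the coupling of Komlós et al. (1975); see also Ethier and Kurtz (1986, §7.5). A Poisson variable $M$ with mean $\lambda\ge2$ can be coupled with a centered normal variable $\zeta$ of variance $\lambda$ so that

$$\Pr\big(|M-\lambda+\zeta|>C(\log\lambda+u)\big)\le Ce^{-u}\qquad\text{for all }u>0.$$

At the end of the main window, the policy draws each normal variable from its conditional law given $M_l$. Outside a negligible event, the resulting vector coincides with a vector $\xi$ of the required law, and

$$|M_l-(s-\omega)h_l+\xi_l|\le C\Lambda,\qquad|\xi_l|\le sc_l/2\qquad\text{for all }l.$$

In that case neither the starting state nor the target requires clipping.

Reaching the target requires $sc_l+g_l-\xi_l$ sales on leg $l$, up to an error of less than one. We have $sc_e=sh_e+T$, $sc_i=sh_i+kT$, and $\sum_{e\in w_i}g_e+S_i(g)=g_i$. Subtracting the sales prescribed for the main window therefore leaves

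$$\omega h_l+\text{error},\qquad|\text{error}|\le C\Lambda+k+2,$$

on every leg. This $C$ does not depend on $C_1$. For large $C_1$, the remainder is thus an integer in $[0,2\omega c_l]$.

In the closing window the policy sells this remainder at the low fare and rejects everything else. The expected number of low-fare requests there is $4\omega c_l$, so a shortfall is negligible. The prescribed sales add up to the starting state minus a nonnegative target, so none of them is blocked by capacity.

Call the number of high fares rejected plus low fares accepted the *waste*. Outside the negligible events, it is at most $\|S(g)\|_1+q+2m\omega c$ plus the number of high-fare requests in the closing window. That number has mean at most $m\omega c$, and $\omega c<2C_1\gamma\Lambda$.

The total number of requests has second moment at most $(7mc)^2$. By Cauchy–Schwarz, the negligible events add at most $C$ to the expected waste. By (5), replacing the state reached by the target changes the expectation of $v_{t_n}-\psi_s$ by at most $C$. The result now follows from (2) and (4). □

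### 4.4. Comparison with the Standard LP

**Theorem 1.** *Consider the network of §4.1 and a $(D,K)$-architecture satisfying*

$$2D\le k\qquad\text{and}\qquad K\,(mc)^6\le\Big(\frac m{32k}\Big)^{k/2}.\tag{6}$$

*Let $\Lambda=k+\log((K+1)mc)$. For all but a fraction $1/m$ of the patterns,*

$$z_{\rm LP}-z_\Phi\le Cm\gamma^2\Lambda^5,\tag{7}$$

*and consequently*

$$z_\Phi-v^*\ \ge\ z_\Phi-z_{\rm H}\ \ge\ (1-2\delta)\,q\sqrt{\frac{c+(k-1)b}{2\pi}}-Cm\gamma^2\Lambda^5.\tag{8}$$

*If $K=0$, both inequalities hold for every pattern.*

**Proof.** By Proposition 2, it suffices to prove (7). If $y<2T_*$, then $z_{\rm LP}\le mc=2mk\gamma y\le Cm\gamma^2\Lambda^5$, and (7) is immediate. Assume therefore that $y\ge2T_*$. We define two state distributions for each epoch, show that the first is cheap to reach, and show that the architecture cannot distinguish it from the second.

*Step 1. The distributions.* Fix $n\le N$ and set

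$$d=\lceil6\Lambda\rceil,\qquad\Delta=\frac{T_n}{40\sqrt\Lambda},\qquad\alpha=(s_n-\omega)h_e,\qquad\beta=\frac{(s_n-\omega)h_i}k.$$

Then $2\le\alpha\le2kT_n$ and $\beta\le2\gamma T_n$. For large $C_0$,

$$\varepsilon:=\frac{\alpha+\beta}{\Delta^2}\le\frac{6400\,\gamma\Lambda^2}{T_n}\le\frac1{4(d+1)^2}.$$

Define

$$\rho_0=\sqrt{(1-\alpha/\Delta^2)(1-\beta/\Delta^2)},\qquad\rho_1=1-c^{-2}.$$

We have $c^{-2}\le\alpha/(2\Delta^2)\le1-\rho_0\le\varepsilon$. Lemma 1 supplies measures $P$ and $Q$, which do not depend on the pattern.

Take independent standard normal variables $G_l$, one per leg. Given one correlation $\varrho_i$ per trunk, put

$$X_e=\Delta G_e,\qquad X_i=\sqrt k\,\Delta\Big(\varrho_iG_{w_i}+\sqrt{1-\varrho_i^2}\,G_i\Big).\tag{9}$$

Let $X_n^P$ denote this vector when the $\varrho_i$ are drawn independently from $P$, and define $X_n^Q$ likewise. Put $X_0^Q=0$.

Given $\varrho_i$, the variance of $S_i(X)$ is $2k\Delta^2(1-\varrho_i)$. This is at most one when $\varrho_i=\rho_1$. Hence

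$$\mathsf E|S_i(X_n^Q)|\le1+Cd^3\varepsilon\sqrt k\,\Delta.\tag{10}$$

*Step 2. Reaching $X_n^P$.* Draw the $\varrho_i$ from $P$ and put $\eta_i=\varrho_i/\rho_0\in[0,1]$. Define

$$Z_e=\sqrt{\Delta^2-\alpha}\;G_e,\qquad Z_i=\sqrt{k(\Delta^2-\beta)}\Big(\eta_iG_{w_i}+\sqrt{1-\eta_i^2}\,G_i\Big).$$

Let $\xi^n$ be independent of these variables. Given the $\varrho_i$, the centered Gaussian vector $Z+\xi^n$ has variance $\Delta^2$ on each $e$ and $k\Delta^2$ on each $i$. Its covariance between $i$ and $e\in w_i$ is $\varrho_i\Delta^2$, and its other covariances vanish. So $Z+\xi^n$ has the law of $X_n^P$.

If $\varrho_i=\rho_0$, then

$$S_i(Z)=\sqrt k\Big(\sqrt{\Delta^2-\beta}-\sqrt{\Delta^2-\alpha}\Big)G_{w_i},$$

whose standard deviation is at most $\varepsilon\sqrt k\,\Delta$. The remaining case has probability at most $4d^3\varepsilon$, and there the standard deviation is at most $2\sqrt k\,\Delta$. Thus $Z$ also satisfies the bound (10).

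Since $\varepsilon\Delta\le80(k+\gamma)\sqrt\Lambda$, $q\le m/(4k)$ and $k\le\Lambda$, summing over trunks gives

$$\mathsf E\|S(Z)\|_1+\mathsf E\|S(X_n^Q)\|_1\le Cm\gamma\Lambda^4.$$

The coordinates of $Z$ and $X_{n-1}^Q$ are centered normal, with standard deviations at most $2\Delta$ on $E$ and $2\sqrt k\,\Delta$ on trunks. Both vectors are therefore admissible for epoch $n$, except with probability at most $4me^{-3\Lambda}$. Apply Lemma 3 with $x=X_{n-1}^Q$ and $x'=Z$ drawn independently, and use (5) on the exceptional event. We obtain

$$\mathsf E\,U_{n-1}(X_{n-1}^Q)\ge\mathsf E\,U_n(X_n^P)-Cm\gamma\Lambda^4.\tag{11}$$

*Step 3. Replacing $X_n^P$ by $X_n^Q$.* Now draw the pattern uniformly at random, and put

$$\mathscr E(w)=\sum_{n=1}^N\big|\mathsf E\,U_n(X_n^P)-\mathsf E\,U_n(X_n^Q)\big|.$$

The functions $U_n$ depend on $w$ through the optimal solution $v$. The supremum in Lemma 2 will take care of this dependence.

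Fix $n$ and change the law of the correlations from $P$ to $Q$ one trunk at a time. For the change at trunk $i$, condition on all $w_{i'}$ with $i'\ne i$. Then $w_i$ is a uniform $k$-subset of the set $\mathscr P$ of unused eligible outbound legs, and

$$|\mathscr P|=m/2-q-(q-1)k\ge m/8.$$

For a bounded function $U$ on $\mathbb R^m$, define $\bar U(x,G)$ as follows. Set $X_e=\Delta G_e$ on $E$ and $X_i=\sqrt k\,\Delta x$. Generate the other trunk coordinates by (9), with their current laws for the correlations, and average $U(X)$ over them.

The map $U\mapsto\bar U$ is linear and does not depend on $w_i$. The other trunks involve no coordinate in $\mathscr P$, so this map sends functions of at most $D$ legs into $\mathscr L$. Rounding and clipping act coordinatewise, and $\psi_{s_n}$ is affine. By (3), it follows that $\bar U_n\in\mathscr L+\mathscr V$, where $\mathscr V$ is spanned by the images of the $K$ functions $\phi_{t_n,\nu}([s_n\vec c+\cdot\,])$. This space does not depend on $w_i$.

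By (5), the change at trunk $i$ alters the expectation of $U_n$ by at most $2mc\,\epsilon(w_i)$. Lemma 2, the choice of $d$, and (6) give

$$\mathsf E_{w_i}\,\epsilon(w_i)^2\le(2^k+K)2^{-d}+Kc^2(32k/m)^{k/2}\le2(mc)^{-4}.$$

There are $Nq\le mc$ changes in all, so $\mathsf E_w\,\mathscr E(w)\le2\sqrt2<3$. By Markov's inequality, $\mathscr E(w)\le3m$ for all but a fraction $1/m$ of the patterns. If $K=0$, Lemma 2 gives $\mathscr E(w)\le3$ for every pattern.

*Final details.* Since $v\ge0$,

$$\mathsf E\,U_N(X_N^Q)\ge-\mathsf E\,\psi_{s_N}\big([s_N\vec c+X_N^Q]\big)\ge-2ms_Nc=-4mk\gamma T_N\ge-Cm\gamma^2\Lambda^5.$$

Sum (11) over the $N\le2\Lambda$ epochs to obtain

$$z_\Phi-z_{\rm LP}=U_0(0)\ge-Cm\gamma^2\Lambda^5-\mathscr E(w).$$

Together with Step 3, this proves (7). □

The proof uses the form (3) only in the periods $t_1,\dots,t_N$. The theorem therefore remains true if $v_t$ is unrestricted in every other period.

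## 5. Worst-Case Bounds

The corollaries refer to the networks, fares and horizons of §4.1. For the first two, take $b=c$ and $\delta=1/4$. Since $q\ge m/(8k)$, the leading term in (8) is then at least $m\sqrt{c/k}\,/41$.

**Corollary 1 (A fixed network).** *Let $m\ge8D$, $k=2D$ and $K=0$, with all capacities equal to $c$. For every pattern,*

$$z_{\rm LP}-z_\Phi\le Cm\,(D+\log mc)^5,\qquad z_{\rm LP}-v^*\ge\frac m{60}\sqrt{\frac cD}-m.$$

*For fixed $m$ and $D$, the fraction of the error that is removed tends to zero as $c\to\infty$.*

**Proof.** Condition (6) holds for every $c$. Apply (7) and Proposition 2. □

For the other two corollaries, let $\operatorname{err}(\Phi)$ be the supremum of $z_\Phi-v^*$ over all stationary demands on the given network. Proposition 1 shows that $\operatorname{err}(\Phi)\le\Gamma$.

**Corollary 2 (Bases of polynomial size).** *Fix an integer $\kappa\ge1$ and let $m$ be sufficiently large in terms of $\kappa$. Suppose all capacities equal $c$, where $\log^{11}m\le c\le m^\kappa$. Every architecture with $D\le\kappa$ and $K\le m^\kappa$ satisfies*

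$$\frac{m\sqrt c}{400\sqrt\kappa}\le\operatorname{err}(\Phi)\le\frac{m\sqrt c}{\sqrt{2\pi}}.$$

**Proof.** Take $k=52\kappa$. For $m\ge(32k)^2$, we have $K(mc)^6\le m^{13\kappa}\le(m/32k)^{k/2}$, so (6) holds. The right side of (8) is at least $m\sqrt{c/\kappa}\,/300-Cm(\kappa\log m)^5$. The second term is $o(m\sqrt c)$. □

**Corollary 3 (Bases of exponential size).** *Let $m$ be sufficiently large, and take $k=\lfloor m/100\rfloor$, $b=m^{23}$, $c=m^{26}$ and $\delta=1/m$. Every architecture with $D\le m/300$ and $K\le e^{m/200}$ satisfies*

$$\Big(1-\frac C{\sqrt m}\Big)\sum_l\sqrt{\frac{c_l}{2\pi}}\ \le\ \operatorname{err}(\Phi)\ \le\ \sum_l\sqrt{\frac{c_l}{2\pi}}.$$

*For all but a fraction $1/m$ of the patterns, $z_\Phi-v^*$ is at least the left side, whereas $z_{\rm H}-v^*\le C\Gamma/\sqrt m$. An architecture with $K=e^{O(m\log m)}$ has zero error.*

**Proof.** For large $m$, we have $2D\le k$ and

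$$(m/32k)^{k/2}\ge3.125^{k/2}\ge e^{m/180}\ge K(mc)^6.$$

Thus (6) holds. Here $q=25$, $\gamma=m^3$ and $\Lambda=O(m)$, so $m\gamma^2\Lambda^5=O(m^{12})$. Also,

$$\sqrt{2\pi}\,\Gamma=q\sqrt c+(m-q)\sqrt b=25m^{13}+O(m^{12.5}).$$

The lower bound follows from (8). Propositions 1 and 2 together give the bound on $z_{\rm H}-v^*$. Finally, the indicators of the at most $(c+1)^m$ states span all functions on $\mathscr R$. □

These results have a definite scope. The instances are degenerate for the standard LP and have abundant low-fare demand. The constants and exponents are not optimized, and the bounds are not numerically informative at airline capacities. The results concern the upper bound $z_\Phi$ and do not limit the performance of policies derived from it.

They also leave out functions of many legs whose parameters are fitted to the demand, as in Adelman et al. (2025). Some such exclusion is unavoidable, because the true value function is itself an exact basis with one function per period. On the networks of Corollary 3, a basis of subexponential size can reduce the worst-case error by a constant factor only if it depends on the demand and includes functions of a constant fraction of the legs.
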